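\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{How Decisive is the Weight Function in the Subtree Kernel?\\ Worst-Case Sample Sizes for Fixed, Marginal and Joint Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subtree kernel compares two trees through weighted counts of their common subtrees. Aza\"is and Ingels proposed to learn the weight of each subtree from its frequency in each class. We determine how much this idea can achieve in the worst case. We consider the two-class problems on trees with at most $n$ vertices that some weight function separates with squared radius--margin ratio at most $M$, for large $n$ and $40\le M\le 2^{\sqrt n}$. Classifiers are affine in the kernel values at the training trees, and the target is an expected error of $1/100$ on all these problems. If the weights are fixed in advance, the number of training trees needed is $Mn^2$, up to factors polylogarithmic in $Mn$. If each subtree is weighted from its own class statistics and from the law of the trees, it is $\Theta(Mn/\log(Mn))$, and this order is reached by weights that ignore the classes. If the weights are learned jointly, it is $\Theta(M\log n)$. The first two lower bounds hold even when an oracle chooses the coefficients of the classifier. We also exhibit a problem with constant $M$ on which the weight of Aza\"is and Ingels needs $2^{\Omega(n/\log n)}$ trees.
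\end{abstract}

\section{Introduction}

\subsection{Weighting subtrees}

Kernel methods classify trees by counting the substructures they share \citep{CD02,VS02}. Each substructure carries a weight, traditionally an exponentially decreasing function of its size or height. For the subtree kernel, \citet{AI20} showed that this choice can change the quality of the predictions considerably. They studied a stochastic model in which the weight of the leaves should be zero, and conjectured that subtrees shared by several classes should in general be discarded. This led them to the \emph{discriminance} weight, which is computed for each subtree from the proportion of trees of each class that contain it. In their experiments, the gain is largest on small data sets.

Two questions follow. How many training trees can be saved by learning the weights? And how much of this saving is available to a method that, like the discriminance, examines the subtrees one at a time? We answer both in the minimax sense.

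\subsection{Subtree kernel}

Trees are finite and rooted, have no labels on their vertices, and are considered up to isomorphism. They may be ordered or unordered, and all our results hold in both cases. A subtree consists of a vertex and all its descendants. We write $\#T$ for the number of vertices of $T$, and $N_\tau(T)$ for the number of vertices whose subtree is isomorphic to $\tau$. Thus $\sum_\tau N_\tau(T)=\#T$. For a weight function $w\ge0$, the subtree kernel is
\begin{equation}\label{eq:K}
K_w(T,T')=\sum_\tau w_\tau N_\tau(T)N_\tau(T').
\end{equation}
A \emph{score} is a function $f=b+\sum_\tau\beta_\tau N_\tau$. It predicts the class $+1$ when $f>0$ and the class $-1$ otherwise. It is \emph{supported on} a set $R$ of trees if $\beta_\tau=0$ for $\tau\notin R$.

\subsection{Known limits of kernel methods}

Kernel methods are known to suffer from irrelevant features. \citet{Ng04} proved a lower bound, linear in the number of features, for rotation-invariant algorithms. For predictors in the span of the training examples, dimension arguments give lower bounds under the square loss \citep{WV05,Hsu25} and, for the coordinate functions of a cube, under the classification error \citep{KMS20}. These arguments apply to every kernel chosen without looking at the classes. They do not cover the discriminance, which does look at them. Nor can an argument valid for all such kernels exceed the order $Mn$ in our setting (Remark~\ref{rem:min}).

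Weighting each feature by its association with the class is common in text categorization \citep{DS03}. It is well known that this can miss a feature that is only useful together with others \citep{GE03}. Joint optimization of the weights through a margin bound has been proposed by \citet{We00}, \citet{PM04} and \citet{DKH09}. A logarithmic cost for selecting features or kernels is familiar from \citet{Li88} and \citet{CMR10}. To our knowledge, the worst-case sample sizes of these strategies have not been determined for the subtree kernel.

\subsection{Aim of the paper}

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:model}. It has three parts.
\begin{enumerate}
\item With fixed weights, the worst-case sample size is nearly \emph{quadratic} in the size of the trees (Section~\ref{sec:fixed}). The lower bound concerns the classification error of every classifier in the span of the training trees. It also applies to exponential weights with an optimally tuned parameter.
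\item With weights computed one subtree at a time, the worst-case sample size is of order $Mn/\log(Mn)$ (Section~\ref{sec:marg}). The lower bound allows infinitely many trees for estimating the weights. The matching upper bound uses only the law of the trees, through a structural lemma on subtree counts (Lemma~\ref{lem:thin}). So no refinement of the discriminance within this family beats, in order of magnitude, a weight that ignores the classes.
\item With jointly learned weights, the worst-case sample size is of order $M\log n$, and no algorithm does better. This part uses standard tools and serves as a benchmark for the other two.
\end{enumerate}
Section~\ref{sec:gadgets} presents the trees used in all the lower bounds, and Section~\ref{sec:upper} contains the upper bounds. One technical proof is given in Appendix~\ref{app}.

\section{Three ways to choose the weights}\label{sec:model}

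\paragraph{Problems} A problem is the law $P$ of a pair $(T,Y)$, where $T$ is a tree and $Y\in\{-1,+1\}$ is its class. We denote by $\mu$ the law of $T$. Let $\Pb(n,M)$ be the set of problems such that $\#T\le n$ almost surely, and for which there are a weight function $w$ and a score $f=b+\sum\beta_\tau N_\tau$, supported on $\{w>0\}$, with
\begin{equation}\label{eq:cert}
K_w(T,T)\le1\ \text{ and }\ Yf(T)\ge1\ \text{ almost surely},\qquad \sum_{\tau:\,w_\tau>0}\frac{\beta_\tau^2}{w_\tau}\le M .
\end{equation}
We call $(w,f)$ a \emph{certificate} of $P$. Thus $M$ bounds the squared radius--margin ratio of the best weight function. A learner who is given this weight function needs only $O(M)$ training trees.

\begin{remark}
The sufficient sample size of \citet[Subsection 2.3]{AI20}, which is derived from \citet{BBS08}, is governed by $\max_T K_w(T,T)^2/\gamma^2$. Here $\gamma$ is a lower bound on the contrast, that is, the mean similarity of a tree to its own class minus its mean similarity to the other class. If this bound holds for all the trees of the problem, then the difference of the two class means, suitably scaled, is a certificate with $M\le4\max_T K_w(T,T)^2/\gamma^2$.
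\end{remark}

\paragraph{Learners} Let $(T_i,Y_i)_{i\ge1}$ be independent with law $P$. The first $m$ pairs form the training set. A learner, who knows $n$ and $M$, chooses a weight function $w$. It then computes, from $w$ and the training set, a \emph{kernel classifier}
\begin{equation}\label{eq:clf}
f=b+\sum_{i=1}^m\alpha_iK_w(T_i,\cdot).
\end{equation}
Support vector machines, kernel logistic regression and the kernel perceptron all have this form. We distinguish three kinds of weights.
\begin{itemize}
\item \emph{Fixed} weights are deterministic and depend only on $n$, $M$ and $m$.
\item \emph{Marginal} weights have the form $w_\tau=g_\tau\big(\mu,(N_\tau(T_i),Y_i)_{i\ge1}\big)$, for arbitrary measurable functions $g_\tau$.
\item \emph{Joint} weights are arbitrary, possibly randomized, functions of the training set.
\end{itemize}
Marginal weights are given $\mu$ and the whole infinite sequence for free. They include the discriminance, whatever its transfer function and however many trees are used to estimate it. They also include inverse frequencies, information gain, and $\chi^2$ or Fisher scores.

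Let $m_{\rm fix}$, $m_{\rm marg}$ and $m_{\rm joint}$ be the least $m$ for which some learner of the corresponding kind has expected error at most $1/100$ on every problem of $\Pb(n,M)$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $40\le M\le2^{\sqrt n}$,
\begin{align*}
c\,\frac{Mn^2}{\log^2(Mn)\,\log^7n}&\le m_{\rm fix}\le C\,Mn^2,\\
c\,\frac{Mn}{\log(Mn)}&\le m_{\rm marg}\le C\,\frac{Mn}{\log(Mn)},\\
c\,M\log n&\le m_{\rm joint}\le C\,M\log n .
\end{align*}
The first two lower bounds hold even if $\alpha$ and $b$ are chosen with full knowledge of $P$. The third holds for every learning algorithm. The upper bound on $m_{\rm marg}$ is attained by weights that depend on $P$ only through $\mu$.
\end{theorem}

The lower bounds are Propositions~\ref{prop:fixed}, \ref{prop:marg} and \ref{prop:any}. The upper bounds are Propositions~\ref{prop:upfix}, \ref{prop:upmarg} and \ref{prop:upjoint}. From now on, $M$ is in the above range and $n$ is large enough. All asymptotic notation is uniform in $M$.

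\section{Trees with prescribed subtree counts}\label{sec:gadgets}

Subtree counts are not free coordinates, since an occurrence of $\tau$ brings with it all the subtrees of $\tau$. We need a way to change one count without changing those below it. Put
\[
t=\lceil3\log_2(Mn)\rceil\le4\sqrt n,\qquad B=\lfloor M/40\rfloor .
\]
There are at least $2^{t-2}$ unordered trees with $t$ vertices. Indeed, on trees with at least two vertices, adding a new root and adding a leaf to the root are injective operations with disjoint images. At least $2^{t-2}/t\ge Mn^2$ of these trees have the same height. We call them \emph{gadgets}. In the ordered case, we give each of them an arbitrary order.

A \emph{slot} is a pair $(\gamma,\xi)$ made of a gadget $\gamma$ and a state $\xi\in\{0,1\}$. From a list of slots, we build a tree as follows. Start with a new root. For each slot $(\gamma,1)$, attach a copy of $\gamma$ to it. For each slot $(\gamma,0)$, delete the root of a copy of $\gamma$ and attach the resulting trees to it.

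\begin{lemma}\label{lem:slots}
Let $T$ be built from slots $(\gamma_1,\xi_1),\dots,(\gamma_q,\xi_q)$ with $q\ge2$. Then $t<\#T\le1+qt$, and:
\begin{enumerate}
\item if $\#\tau<t$, then $N_\tau(T)=\sum_jN_\tau(\gamma_j)$, which does not depend on the states;
\item if $\#\tau=t$, then $N_\tau(T)=\sum_{j:\,\gamma_j=\tau}\xi_j$;
\item the only subtree of $T$ with more than $t$ vertices is $T$ itself.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\#T=1+\sum_j(t-1+\xi_j)$. Slot $j$ contributes all the proper subtrees of $\gamma_j$, and contributes $\gamma_j$ itself if and only if $\xi_j=1$.
\end{proof}

For a kernel classifier $f$, let $f^\circ$ be the score obtained by deleting from \eqref{eq:K} the terms with $\#\tau>t$. If all trees are built from slots, then item 3 gives
\begin{equation}\label{eq:trunc}
f(T)=f^\circ(T)\quad\text{unless $T$ is isomorphic to a training tree.}
\end{equation}
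Classification errors will come from the following observation.

\begin{lemma}\label{lem:four}
Let $x,\beta,\delta$ be real numbers with $|\delta|\ge|\beta|$. Then one cannot have both $x,\,x+\delta\le0$ and $x+\beta,\,x+\beta+\delta>0$.
\end{lemma}
\begin{proof}
The inequality $x+\beta>x+\delta$ gives $\beta>\delta$, and $x+\beta+\delta>x$ gives $\beta>-\delta$.
\end{proof}

\section{Lower bound for marginal weights}\label{sec:marg}

\subsection{A model with hidden subtrees}\label{ss:hidden}

Let $d=\lfloor(n-1)/(5t)\rfloor$, so that $d=\Theta(n/\log(Mn))$ and $d\ge\sqrt n/21$. Choose distinct gadgets $U_{a,j}$ and $V_{a,j}$ for $1\le a\le B$ and $1\le j\le d$. For $J\in\{1,\dots,d\}^B$, we define a problem $P_J$.

Draw a \emph{block} $a\in\{1,\dots,B\}$ and two vectors $u,z\in\{0,1\}^d$, independently and uniformly. Build $T$ from the $3d$ slots
\[
(U_{a,j},u_j),\quad(V_{a,j},u_j),\quad(V_{a,j},z_j),\qquad1\le j\le d,
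\]
and set $Y=2z_{J_a}-1$. With $v=u+z$, we have $N_{U_{a,j}}(T)=u_j$ and $N_{V_{a,j}}(T)=v_j$. Consequently,
\[
Y=-1+2\sum_{a=1}^B\big(N_{V_{a,J_a}}(T)-N_{U_{a,J_a}}(T)\big).
\]
Give weight $1/5$ to these $2B$ gadgets and weight $0$ to all other trees. Then $K_w(T,T)\le1$, and the sum in \eqref{eq:cert} is $40B$. Hence $P_J\in\Pb(n,M)$.

The gadget $U_{a,J_a}$ is needed to predict $Y$, but its count is independent of $Y$. We write $a_i,u_i,z_i$ for the variables that generate $T_i$, and $m_a$ for the number of training trees of block $a$.

\subsection{Marginal weights cannot find them}

The proof combines the trace argument of the dimension lower bounds \citep{WV05,Hsu25} with a symmetry that converts it into classification errors.

\begin{proposition}\label{prop:marg}
Let $m\le Bd/36$. For any marginal weights and any choice of $\alpha$ and $b$, there is $J$ such that the expected error on $P_J$ is at least $9/512-o(1)>1/100$.
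\end{proposition}
\begin{proof}
Draw $J$ uniformly. It suffices to bound the expected error on a test tree of a given block $a$.

\emph{Step 1: a subspace independent of $J$.} The law $\mu$ does not depend on $J$. Given $J$, the triples $(a_i,u_i,Y_i)$ are independent and uniform, so this sequence is independent of $J$. It determines the counts $N_{U_{a,j}}(T_i)=u_{i,j}\one_{\{a_i=a\}}$, and therefore the weights of all the gadgets $U_{a,j}$. It follows that
\[
L=\operatorname{span}\big\{(w_{U_{a,j}}u_{i,j})_{1\le j\le d}\ :\ i\le m,\ a_i=a\big\}\subseteq\mathbb R^d
\]
is independent of $J$. Let $\Pi$ be the orthogonal projector onto $L$, and $(e_j)$ the canonical basis. Since $\sum_j\|\Pi e_j\|^2=\dim L\le m_a$, we have $\E\|\Pi e_{J_a}\|^2\le m/(Bd)\le1/36$. With probability at least $3/4$, we thus have $\|\Pi e_{J_a}\|^2\le1/9$. Fix $J$ and a sequence of data for which this holds, and write $j=J_a$.

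\emph{Step 2: the score.} By Lemma~\ref{lem:slots}, on a test tree of block $a$,
\[
f^\circ(T)=g(v)+\langle\psi,u\rangle
\]
for some function $g$ and some $\psi\in L$. Now $\psi_j^2=\langle\psi,\Pi e_j\rangle^2\le\|\psi\|^2/9$, so that $\sum_{l\ne j}\psi_l^2\ge8\psi_j^2$. Put
\[
S=\sum_{l\ne j}\psi_l(u_l-z_l).
\]
This is a linear combination of independent uniform signs. Hence $\E S^4\le3(\E S^2)^2$, and $\E S^2=\frac12\sum_{l\ne j}\psi_l^2\ge4\psi_j^2$. The Paley--Zygmund inequality gives $\Prob(|S|\ge|\psi_j|)\ge(3/4)^2/3=3/16$. By independence, the event $A=\{v_j=1,\ |S|\ge|\psi_j|\}$ has probability at least $3/32$.

\emph{Step 3: a symmetry.} Consider two commuting involutions of $(u,z)$. The first exchanges $u_j$ and $z_j$. The second exchanges $u_l$ and $z_l$ for all $l\ne j$. Both preserve the uniform law, the vector $v$ and the event $A$. On $A$, the first changes the class and shifts $f^\circ$ by $\pm\psi_j$. The second keeps the class and shifts $f^\circ$ by $\pm S$. Neither affects the shift caused by the other. By Lemma~\ref{lem:four}, at least one of the four images of each point of $A$ is misclassified. The error of $f^\circ$ on block $a$ is therefore at least $3/128$, and its expectation is at least $9/512$.

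\emph{Step 4: back to $f$.} If $T$ is isomorphic to $T_i$, then $u=(N_{U_{a,l}}(T_i))_l$. The right-hand side takes at most $m_a+1$ values as $i$ varies. By \eqref{eq:trunc}, the expected errors of $f$ and $f^\circ$ differ by at most $(1+m/B)2^{-d}=o(1)$.
\end{proof}

\subsection{A lower bound for all algorithms}

\begin{proposition}\label{prop:any}
Let $m\le\frac14B\log_2d$. For any learning algorithm, there is $J$ such that the expected error on $P_J$ is at least $1/8-o(1)$.
\end{proposition}
\begin{proof}
Draw $J$ uniformly, fix a block $a$, and reveal $(a_i,u_i,z_i,Y_i)_{i\le m}$ to the algorithm. Given these data, $J_a$ is uniform on the set $\mathcal C$ of indices $j$ such that $Y_i=2z_{i,j}-1$ for all the training trees of block $a$. Two distinct indices assign different classes to a test tree of block $a$ with probability $1/2$. So if $\#\mathcal C\ge2$, the conditional expected error on this block is at least $1/4$.

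With probability at least $1/2$, we have $m_a\le\frac12\log_2d$. Given such a value of $m_a$, each $j\ne J_a$ belongs to $\mathcal C$ independently with probability $2^{-m_a}\ge d^{-1/2}$. Then $\#\mathcal C\ge2$ with probability $1-o(1)$.
\end{proof}

\subsection{Weight of shared subtrees}

Proposition~\ref{prop:marg} applies to the best marginal weights. The discriminance itself can do much worse, and so can the rule of discarding shared subtrees.

\begin{proposition}\label{prop:shared}
There is a problem in $\Pb(n,104)$ with the following property. If $w$ vanishes on every subtree that occurs in all the trees of the problem, then every kernel classifier has error at least $1/2-m2^{-d}$, where $d=\Theta(n/\log n)$.
\end{proposition}
\begin{proof}
Take $M=104$ in Subsection~\ref{ss:hidden}, keep a single block, and add a slot $(\gamma,1)$ for each of its $2d$ gadgets. There are now $5d$ slots, so $\#T\le n$. The class is given by the same formula, with counts at most $3$ and $2$. The weight $1/13$ on the two relevant gadgets yields a certificate, for which the sum in \eqref{eq:cert} is $104$.

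By Lemma~\ref{lem:slots}, a subtree with at most $t$ vertices that occurs in one tree of the problem occurs in all of them. Hence $f^\circ$ is constant and has error $1/2$. We conclude by \eqref{eq:trunc}, since a test tree is isomorphic to a given tree with probability at most $2^{-d}$.
\end{proof}

The discriminance is zero on any subtree present in all the trees of both classes \citep[Section 4]{AI20}. On this problem it therefore needs $2^{\Omega(n/\log n)}$ training trees, whereas the constant weight needs $O(n^2)$ by Proposition~\ref{prop:upfix}. In particular, the conjecture of \citet[Subsection 2.4]{AI20} does not hold for all problems.

\section{Lower bound for fixed weights}\label{sec:fixed}

To go beyond a linear bound, we repeat irrelevant gadgets many times, so that they contribute about $n^2$ to the kernel. This is not enough by itself. If a rare gadget is heavily repeated, a classifier can avoid it by using few training trees. If many gadgets appear once each, a classifier can average them out by using many training trees. We defeat both strategies, and all those in between, by letting the multiplicities follow Zipf's law. The idea is related to the Cauchy sketches of \citet{In06}.

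\subsection{A model with noise at all scales}

Put $\Lambda=\lceil\log_2n\rceil$ and
\[
k=\Big\lfloor\frac n{2t\Lambda}\Big\rfloor,\qquad D=\Big\lfloor\frac{k^2}{512\Lambda}\Big\rfloor,\qquad h=2048\Lambda^2,\qquad r=\Big\lfloor\frac D{1536\Lambda^2h}\Big\rfloor .
\]
Then $k\ge n^{1/3}\ge h$, $k/D=o(1)$ and $r=\Theta(n^2/(t^2\Lambda^7))$. The multiplicities are $c_l=\lceil k/l\rceil$ for $1\le l\le k$. They satisfy $\sum_lc_l\le k(2+\ln k)\le k\Lambda$.

Let $\Gamma$ be a set of $D$ gadgets. Draw $k$ \emph{items} $(\gamma_l,\xi_l)$ independently and uniformly in $\Gamma\times\{0,1\}$. The associated \emph{noise vector} $X\in\mathbb N^\Gamma$ is
\[
X(\gamma)=\sum_{l=1}^kc_l\,\xi_l\,\one_{\{\gamma_l=\gamma\}} .
\]
The next lemma says that no combination of $r$ noise vectors can cancel, or be concentrated on a few gadgets. For $\psi\in\mathbb R^\Gamma$, let $\Phi(\psi)=\sum_\gamma\min(1,|\psi(\gamma)|)$.

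\begin{lemma}\label{lem:spread}
Let $X_1,\dots,X_r$ be independent noise vectors. With probability $1-o(1)$, every $\alpha\in\mathbb R^r$ with $\|\alpha\|_1=1$ satisfies
\[
\Phi\Big(\sum_i\alpha_iX_i\Big)\ge\frac k{256\Lambda}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Now let $w$ be a weight function, and take $B(D+1)\le Mn^2$ gadgets. Call $\sigma_1,\dots,\sigma_B$ the $B$ of them with the smallest weights. Split the others into sets $\Gamma_1,\dots,\Gamma_B$ of size $D$.

We define a problem $P^w$. Draw a block $a$ and a class $Y$, independently and uniformly. Draw $k$ items in $\Gamma_a\times\{0,1\}$. Build $T$ from the slot $(\sigma_a,(1+Y)/2)$ and from $c_l$ copies of the slot $(\gamma_l,\xi_l)$ for each $l$. Then $\#T\le1+t(1+k\Lambda)\le n$, and $N_\gamma(T)=X(\gamma)$ for $\gamma\in\Gamma_a$. Moreover, $Y=-1+2\sum_aN_{\sigma_a}(T)$. The weight equal to $1$ on the $\sigma_a$ and to $0$ elsewhere shows that $P^w\in\Pb(n,M)$.

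\subsection{No classifier in the span removes the noise}

\begin{proposition}\label{prop:fixed}
Let $m\le Br/4$. For any fixed $w$ and any choice of $\alpha$ and $b$, the expected error on $P^w$ is at least $1/10$.
\end{proposition}
\begin{proof}
Fix the block $a$ of the test tree. With probability at least $3/4$, there are at most $r$ training trees in this block. Hence, with probability at least $3/4-o(1)$, their noise vectors $X_i$ satisfy the conclusion of Lemma~\ref{lem:spread}. Fix such a training set, and put
\[
\psi=\sum_{i:\,a_i=a}\alpha_iX_i,\qquad\rho=\sum_{i:\,a_i=a}|\alpha_i|,\qquad\beta=w_{\sigma_a}\sum_{i:\,a_i=a}\alpha_i\frac{1+Y_i}2 .
\]
By Lemma~\ref{lem:slots}, on a test tree of block $a$ with items $(\gamma_l,\xi_l)$,
\begin{equation}\label{eq:score}
f^\circ(T)=g(\gamma_1,\dots,\gamma_k)+\beta\,\frac{1+Y}2+\sum_lc_l\,w_{\gamma_l}\,\psi(\gamma_l)\,\xi_l
\end{equation}
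for some function $g$.

Let $A$ be the event that $c_l|\psi(\gamma_l)|\ge\rho$ for some $l$. It depends only on the gadgets $\gamma_1,\dots,\gamma_k$. We claim that $\Prob(A)\ge1-1/e$. This is clear if $\rho=0$. Otherwise, for $x\ge0$, at least $k\min(1,x)-1$ indices $l$ satisfy $c_lx\ge1$. Therefore
\[
\sum_l\Prob\big(c_l|\psi(\gamma_l)|\ge\rho\big)\ge\frac kD\,\Phi(\psi/\rho)-1\ge\frac{k^2}{256\Lambda D}-1\ge1 .
\]
The events in the sum are independent, and the claim follows.

Condition on gadgets for which $A$ holds, and choose a corresponding index $l$. Since $w_{\gamma_l}\ge w_{\sigma_a}$, the coefficient of $\xi_l$ in \eqref{eq:score} has modulus at least $w_{\sigma_a}\rho\ge|\beta|$. Condition also on the other states. By Lemma~\ref{lem:four}, one of the four equally likely values of $(Y,\xi_l)$ is misclassified. The expected error of $f^\circ$ is thus at least
\[
\Big(\frac34-o(1)\Big)\frac{1-1/e}4>0.11 .
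\]

Finally, suppose that $T$ is isomorphic to a training tree. Then its noise vector is one of at most $m_a+1$ vectors, each with at most $k$ nonzero entries. It can equal such a vector $x$ only if each item has state $0$ or has its gadget in $\supp x$. So the event has probability at most $(1+m/B)(1/2+k/D)^k=o(1)$, and \eqref{eq:trunc} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:height}
There is a single problem in $\Pb(n,M)$ on which Proposition~\ref{prop:fixed} holds even if $w$ is chosen with knowledge of the problem and of the training set, provided that $w_\tau$ depends only on the size and height of $\tau$.
\end{corollary}
\begin{proof}
Such a weight function is constant on the gadgets, so any choice of the $\sigma_a$ is admissible. The event of Lemma~\ref{lem:spread} and the event in \eqref{eq:trunc} do not involve $w$.
\end{proof}

This covers the usual exponential weights with any tuning of their parameter, with or without a zero weight on the leaves.

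\section{Upper bounds}\label{sec:upper}

\subsection{The constant weight}

\begin{proposition}\label{prop:upfix}
The weight function $w\equiv1$ reaches an expected error of $1/100$ on $\Pb(n,M)$ with $O(Mn^2)$ training trees.
\end{proposition}
\begin{proof}
Let $(w^*,f)$ be a certificate. We may assume that $f$ is supported on the subtrees that occur with positive probability. These satisfy $w^*_\tau\le1$, so $\sum\beta_\tau^2\le M$. By Cauchy--Schwarz, $|f(T)-b|\le\sqrt M$. If both classes occur, this forces $|b|\le\sqrt M$. If only one does, take $\beta=0$ and $b=\pm1$.

The vectors $(1,(N_\tau(T))_\tau)$ have squared norm at most $1+n^2$. They are separated with margin $1$ by $(b,\beta)$, whose squared norm is at most $2M$. The perceptron therefore makes at most $2M(1+n^2)$ updates \citep{No62}. Its hypotheses have the form \eqref{eq:clf} with $w\equiv1$. The hypothesis held before a uniformly chosen round has expected error at most $2M(1+n^2)/m$.
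\end{proof}

\begin{remark}\label{rem:min}
One factor $n$ is due to the product of counts in \eqref{eq:K}. The kernel $\sum_\tau\min(N_\tau(T),N_\tau(T'))$ has features $\one_{\{N_\tau\ge j\}}$ and squared radius at most $n$. Let $\bar N_\tau$ be the largest value of $N_\tau$ on the problem, so that $\bar N_\tau\le1/w_\tau^*$. In these features, $f-b$ has squared norm at most $\sum\beta_\tau^2\bar N_\tau\le M$. The above proof then gives a sample size $O(Mn)$.

In contrast, Proposition~\ref{prop:marg} still holds if the product is replaced by any kernel $\kappa(N_\tau(T),N_\tau(T'))$ with $\kappa(0,\cdot)=0$. Indeed, the counts of the gadgets $U_{a,j}$ are $0$ or $1$, so Step 2 of its proof is unchanged.
\end{remark}

The next two subsections use two standard facts.
\begin{itemize}
\item[(F1)] For a family of classifiers of VC dimension at most $V$, the expected supremum of the absolute difference between the error and the training error is $O(\sqrt{V/m})$ \citep[Theorem 8.3.23]{Ve18}. The scores supported on a given set $R$ have VC dimension at most $\#R+1$.
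\item[(F2)] Let $f$ be supported on $R$. Project $\beta$ orthogonally onto the span of the vectors $(N_\tau(T_i))_{\tau\in R}$, $i\le m$. The result is a kernel classifier for $w=\one_R$. It is supported on $R$ and agrees with $f$ on the training set.
\end{itemize}

\subsection{Weights that ignore the classes}

A tree can have $n$ distinct subtrees, as a path does. However, long chains of nested subtrees are redundant, and this saves a logarithmic factor. We use a decomposition into paths in the manner of \citet{ST83}, together with the distinction between small and large subtrees that is usual in tree compression \citep{Ga17}.

\begin{lemma}\label{lem:thin}
Let $\mu$ be a law on trees with at most $n$ vertices, let $\theta>0$, and let $s\ge1$ be an integer. There is a set $R$ of at most $4^s+n/(s\theta)$ trees with the following property. For every $\tau$, some linear combination $\tilde N_\tau$ of the counts $(N_\sigma)_{\sigma\in R}$ satisfies, for $T$ of law $\mu$,
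\[
0\le\tilde N_\tau(T)\le N_\tau(T),\qquad\Prob\big(\tilde N_\tau(T)\ne N_\tau(T)\big)\le\theta .
\]
\end{lemma}
\begin{proof}
Only trees with at most $n$ vertices need to be considered. Call a tree \emph{large} if it has more than $s$ vertices, and call a vertex large if its subtree is. For each large tree $\sigma$ whose root has a large child, fix one such child and denote its subtree by $\pi(\sigma)$.

In a tree $T$, link each large vertex with subtree $\sigma$ to one child with subtree $\pi(\sigma)$, whenever $\pi(\sigma)$ is defined. This partitions the large vertices into vertical paths. The bottom vertex of a path has no large child, so the subtrees of the bottom vertices are disjoint. Hence there are at most $n/s$ paths. Let $A_\tau(T)$ be the number of paths whose top vertex has subtree $\tau$. For large $\tau$,
\[
N_\tau=A_\tau+\sum_{\sigma:\,\pi(\sigma)=\tau}N_\sigma,\qquad\text{and}\qquad\sum_\tau A_\tau\le\frac ns .
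\]

We now mark some of the large trees, proceeding by decreasing size. Define
\[
Z_\tau=A_\tau+\sum_{\substack{\sigma:\,\pi(\sigma)=\tau\\ \sigma\text{ unmarked}}}Z_\sigma ,
\]
and mark $\tau$ if $\E Z_\tau(T)>\theta$. By induction, $Z_\tau$ takes nonnegative integer values, and $N_\tau-Z_\tau$ is a sum of counts of marked trees.

Each $A_\sigma$ contributes to $Z_\tau$ for at most one marked $\tau$, namely the first marked tree in the sequence $\sigma,\pi(\sigma),\pi^2(\sigma),\dots$ Thus the sum of $\E Z_\tau(T)$ over the marked trees is at most $n/s$, and at most $n/(s\theta)$ trees are marked.

Let $R$ consist of the marked trees and of the trees with at most $s$ vertices, of which there are at most $4^s$. Set $\tilde N_\tau=N_\tau$ for $\tau\in R$, and $\tilde N_\tau=N_\tau-Z_\tau$ otherwise. In the second case, $\Prob(Z_\tau(T)\ne0)\le\E Z_\tau(T)\le\theta$.
\end{proof}

\begin{proposition}\label{prop:upmarg}
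There is a weight function, depending only on $n$, $M$ and $\mu$, that reaches an expected error of $1/100$ on $\Pb(n,M)$ with $O(Mn/\log(Mn))$ training trees.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:thin} with $\theta=1/(200M)$ and $s=\lfloor\frac14\log_2(Mn)\rfloor$. Then $\#R=O(Mn/\log(Mn))$. Take $w=\one_R$.

Let $(w^*,f)$ be a certificate. The score $\tilde f=b+\sum\beta_\tau\tilde N_\tau$ is supported on $R$. By Cauchy--Schwarz, almost surely,
\[
(f-\tilde f)^2\le\Big(\sum_\tau w_\tau^*N_\tau^2\Big)\Big(\sum_{\tau:\,w^*_\tau>0}\frac{\beta_\tau^2}{w^*_\tau}\one_{\{\tilde N_\tau\ne N_\tau\}}\Big).
\]
The first factor is at most $1$, and the second has expectation at most $\theta M$. An error of $\tilde f$ requires $|f-\tilde f|\ge1$, so $\tilde f$ has error at most $1/200$.

The learner minimizes the training error among the scores supported on $R$, and puts the result in the form \eqref{eq:clf} by (F2). By (F1), its expected error is at most $1/200+O(\sqrt{(\#R+1)/m})$.
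\end{proof}

\subsection{Joint weights}

The learner below solves a radius--margin program and rounds its solution by sampling, following Maurey's empirical method \citep{Pi81}.

\begin{proposition}\label{prop:upjoint}
There are joint weights, supported on $O(M)$ subtrees, that reach an expected error of $1/100$ on $\Pb(n,M)$ with $O(M\log n)$ training trees.
\end{proposition}
\begin{proof}
First find $(w,f)$ satisfying \eqref{eq:cert} on the training set. This is a convex feasibility problem with two variables for each subtree of the training set, plus $b$. It is feasible because $P$ has a certificate.

Let $\eta=1/600$. Keep each $\tau$ with $\beta_\tau\ne0$ independently with probability $p_\tau=\min(1,\beta_\tau^2/(\eta w_\tau))$. Let $f'$ be the score with offset $b$ and coefficient $\beta_\tau/p_\tau$ on each kept subtree. On average, at most $M/\eta$ subtrees are kept. For a training tree $T_i$, the variable $f'(T_i)$ has mean $f(T_i)$ and variance at most
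\[
\sum_{\tau:\,p_\tau<1}\frac{\beta_\tau^2}{p_\tau}N_\tau(T_i)^2\le\eta K_w(T_i,T_i)\le\eta .
\]
By Chebyshev's inequality, the training error of $f'$ has mean at most $\eta$. By Markov's inequality, with probability at least $1/3$, at most $q=\lceil3M/\eta\rceil$ subtrees are kept and the training error is at most $1/200$. Repeat until this happens. Then take as weight function the indicator of the kept subtrees, and apply (F2).

It remains to bound the VC dimension of the scores supported on at most $q$ subtrees. Any $p>q$ trees with at most $n$ vertices have at most $pn$ distinct subtrees. By Sauer's lemma, these scores classify them in at most
\[
\Big(\frac{epn}q\Big)^q\Big(\frac{ep}{q+1}\Big)^{q+1}\le\Big(\frac{epn}q\Big)^{3q}
\]
ways. If the trees are shattered, then $2^{p/q}\le(epn/q)^3$, whence $p=O(q\log n)$. By (F1), the expected error is at most $1/200+O(\sqrt{M\log n/m})$.
\end{proof}

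\section{Concluding remarks}

\subsection{What the weight function decides}

For constant $M$, the three worst-case sample sizes are $n^{2-o(1)}$, $\Theta(n/\log n)$ and $\Theta(\log n)$. The choice of weights can thus change the sample size from nearly quadratic to logarithmic, which supports the thesis of \citet{AI20}. However, the step from $n^{2-o(1)}$ to $n/\log n$ does not require the classes, and the step from $n/\log n$ to $\log n$ cannot be made by examining subtrees one at a time. The joint learner only needs the list of distinct subtrees of the training set with their counts, which is what the DAG reduction of Aza\"is and Ingels provides.

\subsection{Scope of the results}

Our statements concern the worst case, and do not conflict with the good behavior of the discriminance on real data. The lower bounds for fixed and marginal weights apply to classifiers of the form \eqref{eq:clf}. They do not cover nonlinear transformations of the kernel, or procedures that recompute the weights from the residuals of a previous classifier. The bounds on $m_{\rm marg}$ and $m_{\rm joint}$ are sharp up to constants. For $m_{\rm fix}$, we have not determined the logarithmic factor.

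\appendix

\section{Proof of Lemma~\ref{lem:spread}}\label{app}

We split $\alpha$ into large and small coefficients. In each case, we find gadgets on which one noise vector acts almost alone, as in the analysis of expander matrices by \citet{Be08}.

Call an item \emph{heavy} if its index is at most $h$, and \emph{light} otherwise. Write $X_i=X_i^{\rm hv}+X_i^{\rm lt}$ accordingly. Let $H$ be the set of gadgets of the heavy items of $X_1,\dots,X_r$. Then $\#H/D\le rh/D\le1/(1536\Lambda^2)$.

\paragraph{Four likely events} With probability $1-o(1)$, the following hold for all $i$ and all $i'\ne i$.
\begin{enumerate}
\item[(a)] There is a set $Q_i$ of at least $h/4$ gadgets, each of which is carried by a heavy item of $X_i$ with state $1$ and by no heavy item of another vector.
\item[(b)] $\sum_{\gamma\in H}X_i^{\rm lt}(\gamma)\le k/(256\Lambda)$.
\item[(c)] $\#\supp X_i\ge k/4$.
\item[(d)] $\#(\supp X_i\cap\supp X_{i'})\le h/8$.
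\end{enumerate}

For (a), reveal the heavy items of the other vectors, and then those of $X_i$ one at a time. With conditional probability at least $\frac12(1-rh/D)\ge0.4$, each of the latter has state $1$ and a gadget not revealed before. By Hoeffding's inequality, (a) fails with probability at most $e^{-0.045h}$. In the same way, since $k/D=o(1)$, (c) fails with probability at most $e^{-0.045k}$.

For (b) and (d), we use the following form of Chernoff's bound. If $S$ is a sum of independent variables with values in $[0,c]$ and $x\ge6\,\E S$, then $\Prob(S\ge x)\le2^{-x/c}$.

Given all the heavy items, the sum in (b) is a sum of independent variables in $[0,2k/h]$. Its mean is at most $k\Lambda\,\#H/D\le k/(1536\Lambda)$. So (b) fails with probability at most $2^{-h/(512\Lambda)}=2^{-4\Lambda}\le n^{-4}$.

Given $X_{i'}$, the number of items of $X_i$ whose gadget lies in $\supp X_{i'}$ is binomial. Its mean is at most $k^2/D\le1024\Lambda\le h/48$. So (d) fails with probability at most $2^{-h/8}$.

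Since $r\le n^2$ and $k\ge h=2048\Lambda^2$, a union bound proves the assertion.

\paragraph{Conclusion} Assume (a)--(d). Let $\|\alpha\|_1=1$ and $\psi=\sum_i\alpha_iX_i$. Put
\[
I=\{i:|\alpha_i|>h/k\},\qquad\nu=\sum_{i\notin I}|\alpha_i| .
\]
Note that $\#I\le k/h$, and that $x\mapsto\min(1,|x|)$ is $1$-Lipschitz.

Suppose first that $\nu\le1/(32\Lambda)$, and let $\psi_I=\sum_{i\in I}\alpha_iX_i$. By (c) and (d), for each $i\in I$, at least $k/4-(k/h)(h/8)=k/8$ gadgets belong to the support of $X_i$ and to the support of no other $X_{i'}$ with $i'\in I$. On these gadgets, $\min(1,|\psi_I|)\ge|\alpha_i|$. Hence $\Phi(\psi_I)\ge(1-\nu)k/8\ge k/16$. Since $\|X_i\|_1\le k\Lambda$, we also have $\|\psi-\psi_I\|_1\le k\Lambda\nu\le k/32$. It follows that $\Phi(\psi)\ge k/32$.

Suppose now that $\nu>1/(32\Lambda)$, and let $\psi^{\rm hv}=\sum_i\alpha_iX_i^{\rm hv}$. Heavy items have multiplicity at least $k/h$. For $i\notin I$ and $\gamma\in Q_i$, we thus have $|\psi^{\rm hv}(\gamma)|\ge|\alpha_i|k/h$, and this lower bound is at most $1$. The sets $Q_i$ are disjoint subsets of $H$, so (a) gives
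\[
\sum_{\gamma\in H}\min\big(1,|\psi^{\rm hv}(\gamma)|\big)\ge\sum_{i\notin I}\frac h4\cdot\frac kh\,|\alpha_i|=\frac{k\nu}4\ge\frac k{128\Lambda}.
\]
By (b), $\sum_{\gamma\in H}|\psi(\gamma)-\psi^{\rm hv}(\gamma)|\le k/(256\Lambda)$. Therefore $\Phi(\psi)\ge k/(256\Lambda)$. \qed

\end{document}
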